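# Dynamic lot sizing for a warm/cold process with Wagner–Whitin costs: linear time for small warm setup costs and sharp hardness thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the capacitated lot sizing model of Toy and Berk, in which production of at least $Q_t$ units in period $t$ allows the next cold setup cost $K_{t+1}$ to be replaced by a warm setup cost $k_{t+1}$ and a warming charge. Costs are of Wagner–Whitin type throughout. For $k_t=0$ and monotone data (non-decreasing capacities and non-increasing setup costs), Toy and Berk gave an $O(N^3)$ algorithm for $N$ periods. We give an $O(N)$ algorithm that needs no monotonicity. It applies whenever $k_{t+1}\le\sigma_t$ for all $t$, where $\sigma_t\ge0$ is an explicit measure of the saving from undertime. With monotone data, the larger range $k_{t+1}\le2\sigma_t$ is solvable in $O(N^3)$ time. Both ranges are sharp: the respective problem is NP-hard if the factor 1 or 2 is replaced by any larger constant. In particular, the Toy–Berk model with positive warm setup costs is NP-hard even with non-decreasing capacities and stationary costs and thresholds. With constant capacity, it is solvable in $O(N^3)$ time without any bound in terms of $\sigma_t$.

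## 1. Introduction

The cost of preparing a production process often depends on how it was run in the preceding period. A furnace that has been kept hot is cheap to restart, but keeping it hot requires a minimum throughput. Toy and Berk (2006) modeled this as a *warm/cold process*. If the output of a period reaches a threshold, the process can be kept warm at a charge per unit of unused capacity, and the next setup is cheaper. The same model describes a supplier who grants a rebate on the next order when the current one is large enough.

Without the warm option, the uncapacitated problem is that of Wagner and Whitin (1958). When there is no speculative motive for holding stock, it is solvable in linear time (Federgruen and Tzur, 1991; Wagelmans *et al.*, 1992; Aggarwal and Park, 1993). The capacitated problem is NP-hard in general. It is polynomial for constant capacity (Florian and Klein, 1971), and for non-decreasing capacities with non-increasing setup and production costs (Bitran and Yanasse, 1982; Chung and Lin, 1988).

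The work closest to ours is that of Toy and Berk (2006). They described the optimal plans of a warm/cold process under Wagner–Whitin costs, non-decreasing capacities and non-increasing setup costs. For zero warm setup costs they obtained an $O(N^3)$ algorithm. They obtained $O(N)$ when, in addition, warming is free and every demand is below its threshold, and they suggested seeking linear algorithms for larger demands. Later papers treat lost sales with negligible warm setup costs (Berk *et al.*, 2008) and heuristics (Toy and Berk, 2013). We know of no improvement of the cubic bound, and of no complexity result for positive warm setup costs under these assumptions.

Another line of work treats quantity thresholds through piecewise production costs (Koca *et al.*, 2014; Ou, 2017; Papadopoulos, 2026) or production bounds (Mehiri *et al.*, 2026). There, the setup cost does not depend on the previous lot. Polynomiality rests on a fixed number of breakpoints or, more generally, on their bounded additive dimension. Our algorithms allow a different, arbitrary threshold in every period.

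Let $\sigma_t$ be the undertime saving defined in Equation (1). Under Wagner–Whitin costs, we show that:

1. The problem is solvable in $O(N)$ time if $k_{t+1}\le\sigma_t$ for all $t$, with no monotonicity assumption. This covers every instance for which Toy and Berk gave a cubic or linear algorithm.
2. With monotone data, it is solvable in $O(N^3)$ time if $k_{t+1}\le2\sigma_t$ for all $t$.
3. Replacing the factor 1 in the first result, or 2 in the second, by any larger constant makes the problem NP-hard.
4. If the capacities take a fixed number $L$ of values, $O(N^{L+2})$ time suffices, without monotonicity or a bound in terms of $\sigma_t$.

Section 2 states the model and Section 3 the structural results. Section 4 gives the algorithms and hardness results, and Section 5 concludes. The appendices contain an example, the implementation of the forward algorithm and the remaining proofs.

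## 2. Model: Assumptions and formulation

Period $t=1,\dots,N$ has demand $D_t\ge0$, capacity $R_t$ and threshold $Q_t$, with $0<Q_t\le R_t$. Production $x_t\in[0,R_t]$ costs $c_t$ per unit. The inventory $y_t=y_{t-1}+x_t-D_t\ge0$ costs $h_t$ per unit, and $y_0=y_N=0$.

If $x_t>0$, a setup is charged. It costs $k_t+\omega_{t-1}(R_{t-1}-x_{t-1})$ if $t>1$ and $x_{t-1}\ge Q_{t-1}$, and $K_t$ otherwise. Here $0\le k_t\le K_t$ and $\omega_t\ge0$. Problem (P) is to minimize the total cost.

We keep two assumptions of Toy and Berk throughout. For $1\le t<N$:

- **(A1)** $g_t:=c_t+h_t-c_{t+1}>\omega_t$ (Wagner–Whitin costs).
- **(A2)** $w_t:=k_{t+1}+\omega_t(R_t-Q_t)\le K_{t+1}$ (staying warm costs no more than a cold setup).

Their monotonicity assumption is used only where stated:

- **(M)** $R_t$ is non-decreasing, and $K_t$ and $k_t$ are non-increasing.

Let $X_t$, $d_t$ and $q_t$ be the sums of $x_i$, $D_i$ and $Q_i$ over $i\le t$, and put $\theta_t=d_t-q_t$.

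We assume $D_t\le R_t$, which the usual smoothing achieves in $O(N)$ time (Bitran and Yanasse, 1982). Indeed, put $d'_N=d_N$ and $d'_t=\max(d_t,d'_{t+1}-R_{t+1})$. Every feasible schedule has $X_t\ge d'_t$, and the instance is feasible exactly when $d'_0=0$. Replacing $d$ by $d'$ then preserves the feasible schedules and changes the cost by a constant.

With smoothed demands, define
$$s_t=R_t-\max(Q_t,D_t),\qquad \sigma_t=(g_t-\omega_t)s_t\ge0. \tag{1}$$
Thus $\sigma_t$ is the variable cost saved by running period $t$ at $\max(Q_t,D_t)$ rather than at capacity, and making up the difference one period later. We say that **C($\lambda$)** holds if
$$k_{t+1}\le\lambda\sigma_t\qquad\text{for all }1\le t<N.$$

It is convenient to treat setup types as decisions. A *pattern* labels each period idle, cold or warm. Cold and warm periods are *active*, and a warm period must follow an active one. A *series* is a cold period together with the consecutive warm periods after it. Its last period is its *closing* period.

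Set $l_t=Q_t$ if $t+1$ is warm, and $l_t=0$ otherwise. Set $u_t=R_t$ if $t$ is active, and $u_t=0$ otherwise. A *plan* is a pattern together with quantities $l_t\le x_t\le u_t$ satisfying the inventory constraints. Its cost is
$$\sum_{t\text{ cold}}K_t+\sum_{t+1\text{ warm}}\bigl(k_{t+1}+\omega_t(R_t-x_t)\bigr)+\sum_{t=1}^N g_ty_t, \tag{2}$$
where we put $g_N=1$, which is harmless since $y_N=0$.

A plan is *proper* if $x_t>0$ in every active period. An active period with $x_t=0$ is closing and can be relabeled idle at no extra cost. By (A2), a cold period $t+1$ with $x_t\ge Q_t$ can be relabeled warm at no extra cost. After these changes, (2) equals the objective of (P) minus the constant $\sum_t c_tD_t$. Hence an optimal plan solves (P).

A *relaxed plan* is defined in the same way, except that $u_t=\infty$ in closing periods. Optimal plans and optimal relaxed plans exist by compactness, and can be taken proper. Running times count arithmetic operations and comparisons.

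## 3. Structural results

We start with a standard exchange argument.

**Lemma 1.** *In an optimal plan, or an optimal relaxed plan, there are no $i<j$ with $x_i>l_i$, $x_j<u_j$ and $y_i,\dots,y_{j-1}>0$.*

**Proof.** Moving a small amount $\varepsilon>0$ from $i$ to $j$ would be feasible. It would change the cost by at most $\varepsilon(\omega_i-g_i-\dots-g_{j-1})<0$. ∎

Toy and Berk (2006, Theorem 4) obtained parts (i) and (ii) of the next result for optimal plans when $k_t=0$ and (M) holds. Condition C(1) says that the economic bound $E_t$ of their Lemma 1 is at most $R_t$ for every starting inventory. Part (iii) will let us remove the capacity test from the recursion.

**Theorem 1.** (*Relaxation theorem.*) *In every proper optimal relaxed plan:*

*(i) If $t+1$ is warm, then*
$$x_t=\max(Q_t,\;D_t-y_{t-1}). \tag{3}$$

*(ii) If $t$ is cold, then $y_{t-1}=0$.*

*(iii) If C(1) holds, then $x_t\le R_t$ for all $t$, so the relaxed plan is an optimal plan.*

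**Proof.** See Appendix C. ∎

For larger warm setup costs, stock may be carried into a cold period. We then describe the possible values of cumulative production.

Under (M), the intervals $[d_{j-1}+R_j,\,d_j+R_j)$ are pairwise disjoint. Put $\varphi(z)=z-R_j$ when $z$ lies in the $j$th interval. Let $\Lambda$ consist of those iterates $\varphi^r(d_b)$, with $1\le b\le N$ and $0\le r\le N$, that are defined. Then $|\Lambda|=O(N^2)$.

**Theorem 2.** (*Production level theorem.*) *Consider a proper optimal plan and a period $t$ such that $X_t\notin\{q_t+\theta_a:0\le a\le t\}$.*

*(i) There are $b>t$ and $J\subseteq\{t+1,\dots,b\}$ with $X_t=d_b-\sum_{j\in J}R_j$.*

*(ii) If (M) and C(2) hold, then $X_t\in\Lambda$ or $X_t+R_{t+1}\in\Lambda$.*

**Proof.** See Appendix C. ∎

Part (i) is a version, without (M), of the structure in Toy and Berk (2006, Theorems 2 and 3). The new step in part (ii) is that C(2) excludes adjacent periods from $J$. The backward argument of Bitran and Yanasse (1982) then applies.

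## 4. Computational results

### 4.1. Solution algorithms

**Theorem 3.** (*Linear-time theorem.*) *Under (A1), (A2) and C(1), problem (P) can be solved in $O(N)$ time and space.*

**Proof.** *Step 1: segments.* For $0\le a<m\le b\le N$, the *segment* $(a,m,b)$ covers periods $a+1,\dots,b$ and starts with $y_a=0$. Period $a+1$ is cold, periods $a+2,\dots,m$ are warm, and the rest are idle. Production follows (3) for $a<t<m$, and $x_m=d_b-X_{m-1}$. We place no bounds on $x_m$, not even non-negativity. All inventories are still non-negative, and $y_t=d_b-d_t$ for $m\le t\le b$.

A *chain to $b$* covers periods $1,\dots,b$ by idle periods of zero demand followed by consecutive segments. Either part may be empty. Let $V(b)$ be the least cost (2) of such a chain.

A cheapest chain has no negative $x_m$. Otherwise, let $m'$ be the first period of that segment with $X_{m'}>d_b$, so that $a<m'<m$. Replacing the segment by $(a,m',b)$ strictly lowers the inventories in periods $m',\dots,m-1$, leaves the others unchanged, and removes some non-negative setup charges.

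A cheapest chain to $N$ is therefore a relaxed plan. Conversely, every proper optimal relaxed plan is a chain, by Theorem 1(i) and (ii). By Theorem 1(iii), a cheapest chain to $N$, once made proper, is an optimal plan.

*Step 2: the recursion.* For $0\le t<N$, an *open chain at $t$* is a chain to some $a\le t$, followed by a cold period $a+1$ and warm periods $a+2,\dots,t+1$, with (3) applied in periods $a+1,\dots,t$. Its cost includes setups through $t+1$ and inventories through $t$. Let $U(t)$ be the least cost of an open chain at $t$, and $Z(t)$ the least cost of one with $y_t=0$. Put
$$G_t=\sum_{i=1}^t g_i,\qquad H_t=\sum_{i=1}^t g_id_i,\qquad W_t=\sum_{i=1}^t(w_i-g_i\theta_i).$$
If $d_b=0$, then $V(b)=0$. Otherwise, conditioning on the last closing period $t+1$ gives
$$V(b)=\min_{0\le t<b}\bigl\{U(t)+d_b(G_b-G_t)-H_b+H_t\bigr\}. \tag{4}$$

For $0\le j<N$, let $e(j)$ be the first $t$ with $j<t<N$ and $\theta_t\ge\theta_j$, or $N$ if there is none. Suppose that $y_j=0$ and (3) is applied from period $j+1$ on. For $j<t<e(j)$, we get $x_t=Q_t$ and $y_t=\theta_j-\theta_t>0$. At $t=e(j)<N$, we get $x_t=Q_t+\theta_t-\theta_j$ and $y_t=0$.

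Hence, for $j\le t<e(j)$, the cheapest continuation to $t$ of an open chain at $j$ with $y_j=0$ has total cost
$$f_j(t)=Z(j)+\theta_j(G_t-G_j)+W_t-W_j.$$
Conditioning on the last $j\le t$ with $y_j=0$ gives
$$U(t)=\min\{f_j(t):j\le t<e(j)\}. \tag{5}$$
For $Z(t)$, either $t+1$ is cold, or the last $j<t$ with $y_j=0$ satisfies $e(j)=t$. Thus
$$Z(t)=\min\Bigl\{V(t)+K_{t+1},\ \min_{j:\,e(j)=t}\bigl[f_j(t-1)+w_t-\omega_t(\theta_t-\theta_j)\bigr]\Bigr\}, \tag{6}$$
where an empty minimum is $+\infty$.

*Step 3: evaluation.* Compute $Z(t)$, $U(t)$ and $V(t+1)$ in this order, for $t=0,\dots,N-1$. The values $e(j)$ are found beforehand by one scan with a stack. Each $j$ appears in (6) at most once, so (6) takes $O(N)$ time in total.

Apart from the term $W_t$, Equation (5) is a minimum of lines with slopes $\theta_j$, evaluated at the increasing points $G_t$. If $j<i<e(j)$, then $\theta_i<\theta_j$ and hence $e(i)\le e(j)$. The lines therefore have nested lifetimes, and inner lines have smaller slopes.

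Apart from terms depending only on $b$, Equation (4) is a minimum of lines with decreasing slopes $-G_t$. These never expire and are evaluated at the non-decreasing points $d_b$.

Lemma 2 in Appendix B evaluates each family on-line in $O(N)$ time and space. We run two copies alternately and recover the plan from the stored minimizers. ∎

**Corollary 1.** *Under (A1) and (A2), problem (P) is solvable in $O(N)$ time (i) if all $k_t=0$, and (ii) if production is uncapacitated and all $\omega_t=0$.*

**Proof.** In case (i), C(1) is immediate. In case (ii), take $R_t=d_N+Q_t+k_{t+1}/g_t$, with $k_{N+1}=0$. ∎

For larger warm setup costs, we use dynamic programming over cumulative production levels, as in Kırca (1990) and Mehiri *et al.* (2026). The use of sliding-window minima follows Shaw and Wagelmans (1998).

**Theorem 4.** *Assume (A1) and (A2). Problem (P) can be solved:*

*(i) in $O(N^3)$ time if (M) and C(2) hold;*

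*(ii) in $O(N^{L+2})$ time if the capacities take at most $L$ values, for fixed $L$.*

**Proof.** Theorem 2 provides sets $\mathcal X_t\subseteq[d_t,d_N]$ containing the values $X_t$ of an optimal plan, with $\mathcal X_0=\{0\}$. Their sizes are $O(N^2)$ in case (i). In case (ii) they are $O(N^{L+1})$, since $\sum_{j\in J}R_j$ is determined by $L$ multiplicities. Each $\mathcal X_t$ is obtained in sorted order by shifting, filtering and merging at most three lists. These lists are built and sorted once, within the stated time.

Let $F_t(X)$ be the least cost through period $t$ with $X_t=X$, using only these levels. Let $F_t^+(X)$ be the same with $x_t\ge Q_t$ required and the warming charge of period $t$ included. Both are infinite outside $\mathcal X_t$, and $F_0(0)=0$, $F_0^+(0)=\infty$. With $S_t(Y)=\min\{F_{t-1}(Y)+K_t,\;F^+_{t-1}(Y)+k_t\}$, we have
$$F_t(X)=g_t(X-d_t)+\min\Bigl\{F_{t-1}(X),\ \min_{X-R_t\le Y\le X}S_t(Y)\Bigr\},$$
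$$F_t^+(X)=g_t(X-d_t)+\omega_t(R_t-X)+\min_{X-R_t\le Y\le X-Q_t}\{S_t(Y)+\omega_tY\}.$$
Both windows move right as $X$ increases. A monotone queue therefore evaluates period $t$ in $O(|\mathcal X_{t-1}|+|\mathcal X_t|)$ time. The optimum is $F_N(d_N)$. ∎

### 4.2. Limits of tractability

The constants in Theorems 3 and 4(i) cannot be raised, even at the price of a larger polynomial running time, unless P = NP.

**Theorem 5.** (*Sharp threshold theorem.*) *Problem (P), under (A1) and (A2), is NP-hard on each of the following classes:*

*(i) instances satisfying C($\lambda$), for any fixed $\lambda>1$;*

*(ii) instances satisfying (M) and C($\lambda$), for any fixed $\lambda>2$. This holds even if $c_t=\omega_t=0$, $h_t=Q_t=1$, and $K_t=K$ and $k_t=k$ are constants depending only on $\lambda$.*

**Proof.** See Appendix C. ∎

The instances in part (ii) lie within the model of Toy and Berk. Their restriction $k_t=0$ can thus be weakened to C(2), but cannot be dropped unless P = NP. By contrast, the case $k_t=K_t$, $\omega_t=0$ is the classical problem, which is polynomial under (M).

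## 5. Conclusions and future work

Under Wagner–Whitin costs, the complexity of warm/cold lot sizing depends on the size of the warm setup cost relative to the undertime saving. For general data, the problem passes from linear time to NP-hardness at ratio 1. For monotone data, it passes from polynomial time to NP-hardness at ratio 2.

Our reductions are from Subset Sum and establish ordinary, not strong, NP-hardness. We do not know whether the exponents in Theorem 4 are optimal. It would also be useful to extend Theorem 3 to lost sales and setup times.

## Appendices

### Appendix A: An illustrative example

Take the first seven periods of the example of Toy and Berk (2006). The data are $D=(4,2,4,4,3,7,9)$, $c=k=0$, $h=1$, $\omega=0.85$, $K=15$, $R=10$ and $Q=7$. Equations (4)–(6) give:

| $t$ | 0 | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|---|
| $\theta_t$ | 0 | −3 | −8 | −11 | −14 | −18 | −18 |
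| $e(t)$ | 7 | 7 | 7 | 7 | 7 | 6 | 7 |
| $Z(t)$ | 15 | 30 | 32 | 39.55 | 47.55 | 55.55 | 58.10 |
| $U(t)$ | 15 | 20.55 | 31.10 | 37.55 | 45.10 | 54.10 | 58.10 |
| $V(t+1)$ | 15 | 17 | 24.55 | 32.55 | 40.55 | 52.10 | 58.10 |

The last row agrees with their optimal costs. Backtracking gives $x=(6,0,7,4,0,7,9)$.

### Appendix B: The forward algorithm

The next lemma adapts the funnel-splitting technique for shortest paths in polygons (Guibas *et al.*, 1987). The combination of an array, doubling search and undo operations follows Hershberger and Snoeyink (1994).

**Lemma 2.** *Let points $\gamma_0\le\dots\le\gamma_{N-1}$, slopes $\alpha_j$ and integers $j<e(j)\le N$ be given, for $0\le j<N$. Suppose that $j<i<e(j)$ implies $e(i)\le e(j)$ and $\alpha_i<\alpha_j$. Let $\ell_j(\gamma)=\alpha_j\gamma+\beta_j$. Then the values*
$$\mu_t=\min\{\ell_j(\gamma_t):j\le t<e(j)\}$$
*and their minimizers can be output in order in $O(N)$ time and space, even if $\beta_t$ is revealed only after $\mu_{t-1}$ has been output.*

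**Proof.** A *hull* is a non-empty list of lines with strictly decreasing slopes whose consecutive crossing points strictly increase. A hull is stored as a range of cells in a common array.

The procedure SWEEP$(i,r,A)$ outputs $\mu_i,\dots,\mu_{r-1}$ and leaves the array as it found it. Its preconditions are:

- $e(t)\le r$ for $i\le t<r$.
- Every line $\ell_j$ of the hull $A$ has $j<i$ and $e(j)\ge r$.
- For $i\le t<r$, the minimum of $A$ at $\gamma_t$ equals $\min\{\ell_j(\gamma_t):j<i,\ t<e(j)\}$.

If $i=r$, the procedure returns. Otherwise it puts $m=e(i)$ and proceeds as follows.

1. Find the first line of $A$ whose crossing with its successor is at least $\gamma_{m-1}$, taking the last line if there is none. Let $A_1$ be the prefix ending with this line and $A_2$ the suffix starting with it.
2. While $A_1$ has at least two lines, and its last line crosses $\ell_i$ no later than it crosses its predecessor, delete that last line. Then append $\ell_i$, saving the content of the overwritten cell.
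3. While $A_1$ has at least two lines and the first two cross at or before $\gamma_i$, delete the first. Output the value of the first remaining line at $\gamma_i$.
4. Call SWEEP$(i+1,m,A_1)$, restore the saved cell, and call SWEEP$(m,r,A_2)$.

Deletions only move the ends of a range. By induction, $A_2$ is therefore intact when it is needed, and the array is restored on return.

*Correctness.* After Step 1, $A_1$ has the same minimum as $A$ at points up to $\gamma_{m-1}$, and $A_2$ has the same minimum from $\gamma_{m-1}$ on. The slope of $\ell_i$ is smaller than every slope in $A$. Steps 2 and 3 thus maintain a hull and discard only lines that are unnecessary from $\gamma_i$ on, so the output is $\mu_i$. Nesting gives $e(t)\le m$ for $i\le t<m$. Hence both recursive calls satisfy the preconditions.

At the top level, take $j=0,e(0),e(e(0)),\dots$ while $j<N$. All earlier lines have expired at such a $j$. Output $\ell_j(\gamma_j)$ and call SWEEP$(j+1,e(j),(\ell_j))$.

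*Running time.* Give a call the size $\nu=|A|+2(r-i)$. Let $p_1,p_2$ be the lengths of the two parts after Step 1, so that $p_1+p_2=|A|+1$. Doubling search from both ends of $A$ performs Step 1 in $O(1+\log\min(p_1,p_2))$ time.

Suppose that Steps 2 and 3 delete $\Delta$ lines. The two recursive calls have sizes
$$\nu_1=p_1+1-\Delta+2(m-i-1)\ge1,\qquad \nu_2=p_2+2(r-m)\ge1.$$
Thus $\nu_1+\nu_2=\nu-\Delta$ and $\min(p_1,p_2)\le\min(\nu_1,\nu_2)+\Delta$. The work of the call itself is therefore at most a constant times $1+\Delta+\log_2\min(\nu_1,\nu_2)$. Calls with $i=r$ are charged to their callers.

Let $\Phi(\nu)=2\nu-2-\log_2\nu$. Then $\Phi(1)=0$ and $\Phi(\nu+1)\ge\Phi(\nu)+1$. Since $\nu_1+\nu_2\le2\max(\nu_1,\nu_2)$,
$$\Phi(\nu_1)+\Phi(\nu_2)+1+\log_2\min(\nu_1,\nu_2)+\Delta\le\Phi(\nu_1+\nu_2)+\Delta\le\Phi(\nu).$$
By induction, a call and its descendants take at most a constant times $\Phi(\nu)$. The top-level sizes sum to at most $2N$. The array and the recursion stack use $O(N)$ space. ∎

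### Appendix C: Proofs

**Proof of Theorem 1.** (i) Suppose that $t+1$ is warm, $x_t>Q_t$ and $y_t>0$. Let $j>t$ be the first period with $x_j<u_j$. It lies in the same series, because the closing period has no upper bound. Each period strictly between $t$ and $j$ produces its capacity, which covers its demand. Hence $y_t,\dots,y_{j-1}>0$, contradicting Lemma 1. So $x_t=Q_t$ or $x_t=D_t-y_{t-1}$. Since $x_t$ is at least both, (3) follows.

(ii) Suppose that $t$ is cold and $y_{t-1}>0$. The last active period $i<t$ is closing, so $x_i>0=l_i$. Moreover, $y_i\ge\dots\ge y_{t-1}>0$. Let $j\ge t$ be the first period with $x_j<u_j$. As in (i), the pair $i,j$ contradicts Lemma 1.

(iii) Suppose that $x_m>R_m$. Then $m$ is closing and $y_m>0$, so $m<N$. By (ii), period $m+1$ is idle. Reduce $x_m$ to $\max(Q_m,D_m)$, and produce the difference $\xi>s_m$ in period $m+1$, labeled warm. Since $m+1$ is now closing, this is a relaxed plan. The cost changes by
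$$k_{m+1}+\omega_ms_m-g_m\xi<k_{m+1}-\sigma_m\le0,$$
a contradiction. Every plan is a relaxed plan of the same cost, so optimality follows. ∎

**Proof of Theorem 2.** (i) Since $X_t\ne q_t+\theta_t=d_t$, we have $y_t>0$. Let $a<t<b$ be the nearest indices with $y_a=y_b=0$. Period $a+1$ is active.

In a proper plan, an active period $i$ with $x_i=l_i$ produces $Q_i$ and is followed by a warm period. If $x_i=l_i$ for all $a<i\le t$, induction would therefore give $X_t=d_a+q_t-q_a$, which is excluded. Fix $i$ with $a<i\le t$ and $x_i>l_i$. Lemma 1 gives $x_j=u_j$ for all $t<j\le b$, which proves (i).

(ii) Period $b$ is idle, because $y_{b-1}>0=y_b$ and $R_b\ge D_b$. We claim that no two consecutive periods in $\{t+1,\dots,b\}$ are active.

Otherwise, let $m-1,m$ be the last such pair. Then $m<b$ and $m+1$ is idle. Put $\bar s=\max(s_{m-1},s_m)$. By (M) and the positivity of the thresholds, $\bar s<R_{m+1}$. Label $m+1$ warm and use the quantities
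$$x'_{m-1}=R_{m-1}-s_{m-1},\qquad x'_m=R_m+s_{m-1}-\bar s,\qquad x'_{m+1}=\bar s.$$
The first two lie between their thresholds and capacities, since $0\le\bar s-s_{m-1}\le s_m$.

The inventories $y_{m-1}$ and $y_m$ fall by $s_{m-1}$ and $\bar s$, and no other inventory changes. Both remain positive, because
$$y_{m-2}>0,\qquad y_{m-1}\ge y_{m-2}+s_{m-1},\qquad y_m\ge y_{m-2}+s_{m-1}+s_m.$$
The cost changes by at most
$$k_{m+1}-(g_{m-1}-\omega_{m-1})s_{m-1}-(g_m-\omega_m)\bar s\le k_{m+1}-\sigma_{m-1}-\sigma_m.$$
This is non-positive, since $k_{m+1}\le(k_m+k_{m+1})/2\le\sigma_{m-1}+\sigma_m$. The new plan is thus optimal. But $i\le m-2$, so $x_i$ and $l_i$ are unchanged, and the pair $i,m+1$ violates Lemma 1. This proves the claim.

Now let $j$ be active with $t+2\le j\le b$. Both its neighbors are idle, so it is cold. If $y_{j-1}\ge D_j$, its whole lot could be moved to a cold setup in period $j+1$. By (M), this is feasible and changes the cost by $K_{j+1}-K_j-g_jR_j<0$. Hence $d_{j-1}\le X_j-R_j<d_j$, that is, $X_{j-1}=\varphi(X_j)$.

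For idle $j$, we have $X_{j-1}=X_j$. Working backward from $X_b=d_b$ gives $X_{t+1}\in\Lambda$. Finally, $x_{t+1}\in\{0,R_{t+1}\}$. ∎

Each hardness proof starts from an instance with many tied optima and breaks the ties by a small perturbation. Call a pattern *feasible* or *optimal* if it belongs to a plan or to an optimal plan, respectively.

**Lemma 3.** *Let $I$ be an instance with integer data, $c_t=\omega_t=0$ and $h_t\ge1$. Every optimal plan of $I$ is integral.*

*Put $\Omega=\sum_th_t$ and $\delta=1/(10N\Omega)$. Let $I'$ be an instance obtained by changing each $D_t$, $R_t$ and $K_t$ by at most $\delta$. If some optimal pattern of $I$ is feasible in $I'$, then every optimal pattern of $I'$ is optimal in $I$.*

**Proof.** Fix a pattern. In either instance, each plan with this pattern satisfies $y_t\ge y_t^*$ for $0\le t\le N$, where
$$y_t^*=\max\Bigl\{\max_{0\le a\le t}\sum_{i=a+1}^t(l_i-D_i),\ \max_{t\le b\le N}\sum_{i=t+1}^b(D_i-u_i)\Bigr\}. \tag{7}$$
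The sequence $y^*$ is non-negative and is the pointwise maximum of $N+1$ sequences. The $a$th of these vanishes at $a$, has increments $u_i-D_i$ up to $a$, and has increments $l_i-D_i$ afterwards. Hence $l_t\le y_t^*-y_{t-1}^*+D_t\le u_t$.

It follows that the pattern is feasible exactly when $y_0^*=y_N^*=0$. In that case $y^*$ gives its unique cheapest plan. In $I$, all $y_t^*$ and all pattern costs are integers.

Passing to $I'$ changes each $y_t^*$ by at most $2N\delta<1$. A pattern feasible in $I'$ is therefore feasible in $I$, and its costs in the two instances differ by at most $N\delta+2N\Omega\delta<1/2$. If the pattern is not optimal in $I$, it exceeds the optimum there by at least 1. It then costs more in $I'$ than the pattern given in the hypothesis. ∎

**Proof of Theorem 5.** We reduce from Subset Sum. Given integers $v_1>\dots>v_n>0$ and $1\le B\le M:=\sum_iv_i$, the question is whether $v(S):=\sum_{i\in S}v_i=B$ for some $S$. This is NP-complete (Karp, 1972); the reduction from Exact Cover produces distinct integers. Put $v_{n+1}=0$.

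For each part we build an integer instance $I$ with $n+1$ identical blocks, $c_t=\omega_t=0$ and $Q_t=1$. Its optimal patterns will be exactly those that choose one of two options, called 0 and 1, in each block.

*Step 1: the blocks for part (i).* Fix an integer $T\ge3$ with $T\le\lambda(T-1)$, and put $\Gamma=3T(n+1)$. Each block has three periods, with $k_t=T$ and
$$D=(0,1,T-1),\quad R=(T,T,2T),\quad K=(T,2T,2T),\quad h=(1,1,\Gamma).$$
Option 0 produces only in the second period, and option 1 only in the first. Each costs $3T-1$. The optimum is thus less than $\Gamma$, so by integrality an optimal plan carries no stock between blocks.

A setup in the first period of a block costs $T$, whether warm or cold. The first or second period must be active. If the third is also active, the setups alone cost at least $3T$. Suppose instead that exactly the first two are active. If the second is cold, the setups again cost $3T$. If it is warm, the block costs at least $2T+1+(T-1)=3T$. Hence only the two options are optimal.

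*Step 2: the blocks for part (ii).* Fix an integer $T\ge3$ with $2T+1\le\lambda(T-2)$. In every period, put
$$R=T,\qquad h=1,\qquad k=2T+1,\qquad K=T^2+T+1.$$
Each block has a gap of $\Gamma=(n+1)(3T^2+T+2)+1$ periods of zero demand, followed by $2T$ periods of unit demand. Number the latter $1,\dots,2T$, so that gap periods have non-positive numbers.

Option 0 produces $T$ units in each of periods 1 and 2, the second being warm. Option 1 produces $T$ units in each of periods 1 and $T+1$, both cold. Each costs $3T^2+T+2$, so the optimum is less than $\Gamma$.

An optimal plan is integral, and it is proper because $k>0$. Each gap must therefore contain a period with zero inventory. That period has zero production and is idle. Cutting at these periods divides the plan into pieces, each serving one block.

The holding cost of a piece is $T(2T-1)-\sum_t(t-1)x_t$. Let $P$ be its setup cost minus $\sum_t(t-1)x_t$. Both options have
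$$P=P^*:=K+k-T=2K-T^2.$$
Suppose that the piece has $J$ series, with lengths $r_1,\dots,r_J$ and positive integer outputs $z_1,\dots,z_J$ summing to $2T$. To avoid a shortage, series $j$ must start no later than period $1+z_1+\dots+z_{j-1}$.

If $J=1$, then $r_1\ge2$ and the series ends by period $r_1$. Since $x_t\le T$,
$$P\ge K+(r_1-1)k-T(r_1-1)-T(r_1-2)=P^*+r_1-2.$$
The value $P^*$ is attained only by option 0.

If $J\ge2$, then $\sum_{i<j}z_iz_j\le2T^2(1-1/J)$ gives
$$\sum_t(t-1)x_t\le\sum_jz_j(z_1+\dots+z_{j-1}+r_j-1)\le2T^2\Bigl(1-\frac1J\Bigr)+2T\sum_j(r_j-1).$$
The setups cost $JK+k\sum_j(r_j-1)$, so
$$P\ge P^*+(J-2)\Bigl(K-\frac{T^2}{J}\Bigr)+\sum_j(r_j-1).$$
As $K>T^2$, the value $P^*$ requires $J=2$, $r_1=r_2=1$, $z_1=z_2=T$, and the latest possible starts. This is option 1.

*Step 3: the perturbation.* Take $\Omega$ and $\delta$ from Lemma 3, and put $\varepsilon=\delta/M$ and $\eta=\varepsilon/(2M\Omega)$. Modify block $i$ as follows.

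- For part (i), add $\varepsilon v_i$ to the cold setup cost of its first period, and add $\eta v_i$ to that period's capacity.
- For part (ii), put $\rho_i=T-\varepsilon v_i$ and replace each unit demand by $\rho_i/T$. Use capacity $\rho_i$ in the gap and in periods 1 and 2, and capacity $\rho_i+\eta v_i$ in periods $3,\dots,2T$.

In both parts, add an *extra demand* $\eta B$ in period $N$. Call the result $I'$. No parameter has changed by more than $\delta$, and $I'$ has polynomial size. It satisfies (A1), (A2) and $\max(Q_t,D_t)\le R_t$.

In part (i), $\sigma_t\ge T-1$ for $t<N$. In part (ii), $\sigma_t\ge T-2$. Thus C($\lambda$) holds by the choice of $T$. In part (ii), (M) also holds, since $\rho_i+\eta v_i\le\rho_i+\varepsilon\le\rho_{i+1}$.

*Step 4: equivalence.* Ignore the extra demand for the moment. The active capacity of option 0 equals the demand of its block. That of option 1 exceeds it by $\eta v_i$.

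Call the cheapest plan serving a block on its own, with a given option, its *nominal* plan. In part (i), the nominal costs of options 0 and 1 are $3T-1$ and $3T-1+\varepsilon v_i$. In part (ii), they are $K+k+(2T-2)\rho_i$ and $2K+(T-1)\rho_i$. So option 1 costs $\kappa v_i$ more, where $\kappa=\varepsilon$ in part (i) and $\kappa=(T-1)\varepsilon$ in part (ii). Let $C_0$ be the total nominal cost when every block uses option 0.

Now include the extra demand, and use option 1 in exactly the blocks of a set $S$. Comparing total capacity with total demand shows that feasibility requires $v(S)\ge B$. Conversely, if $v(S)\ge B$, the extra demand fits in the spare capacity of the nominal plans, at an additional holding cost of at most $\eta B\Omega\le\varepsilon/2$.

Every nominal inventory is zero or equals a sum $\sum_{i=t+1}^b(D_i-u_i)$ taken within its block, with the extra demand omitted. By (7), no plan with this pattern has smaller inventories. The least cost of the pattern therefore lies in
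$$\bigl[\,C_0+\kappa v(S),\ C_0+\kappa v(S)+\varepsilon/2\,\bigr].$$

The pattern using option 1 everywhere is feasible in $I'$. By Lemma 3, every optimal pattern of $I'$ is thus of the form just considered. Since $\kappa\ge\varepsilon$, the optimum of $I'$ is at most $C_0+\kappa B+\varepsilon/2$ if and only if $v(S)=B$ for some $S$. ∎
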